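\documentclass[aps,pre,twocolumn]{revtex4-2}
\usepackage{amsmath}

\begin{document}
\title{Cycles of antipersistent binary time series: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a completely antipersistent binary time series, the bits that follow
successive occurrences of any given $N$-bit string alternate. Such a
series is known to end in a cycle of length $2\cdot 2^N$ that contains
every $N$-bit string exactly twice. A short proof is given: a time window
that contains every $N$-bit string at least twice keeps this property as
it slides forward, and a shortest such window is one period of the cycle.
The same proof applies to rotor walks on finite, strongly connected
Eulerian digraphs.
\end{abstract}

\maketitle

\section{Introduction}
A rule that always contradicts its own past can produce a very orderly
time series. Metzler \cite{Metzler} studied the binary case, in which
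each $N$-bit string is followed alternately by 0 and by 1. His main
result is that every cycle of this dynamics has length $2\cdot 2^N$ and
contains each $N$-bit string exactly twice, so that the cycles are the
DeBruijn sequences of order $N+1$.

The model is a special case of the Eulerian walker, or rotor walk, for
which the corresponding theorem is due to Priezzhev, Dhar, Dhar and
Krishnamurthy \cite{Priezzhev}. Other treatments bound the transient
\cite{Bhatt,Yanovski}, relate the cycles to spanning trees
\cite{Holroyd}, or allow non-Eulerian graphs \cite{Pham,Tothmeresz}.
McConnell \cite{McConnell} obtained the binary result for a
finite-buffer version of the Ehrenfeucht--Mycielski sequence.

The shortest proofs known to me, those of
Refs.~\cite{Priezzhev,McConnell}, analyse an earliest or a closest
repetition in order to show that nothing occurs too often. The proof
below looks instead at time windows in which everything occurs often
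enough. The dynamics visibly preserves this property, and no analysis of
repetitions is needed. Sliding windows as such are not new: they appear
in Ref.~\cite{Priezzhev} and in the work of Chalopin {\em et al.}
\cite{Chalopin} on many walkers.

Section~\ref{model} fixes the notation, and Section~\ref{cycles} contains
the proof. Section~\ref{graphs} carries it over to Eulerian graphs, and
Section~\ref{results} compares it with the earlier ones.

\section{The Model}
\label{model}
Let $N\geq 1$. The state at time $t\geq 0$ consists of a pattern $\mu_t$,
which holds the latest $N$ bits of the series, and a table with one bit
$a^\mu_t$ for each of the $2^N$ patterns $\mu$. The initial state is
arbitrary. In one step,
\begin{itemize}
\item the bit $a^{\mu_t}_t$ is appended to $\mu_t$ and the oldest bit is
removed, which gives $\mu_{t+1}$;
\item the table entry of $\mu_t$, and no other, is flipped.
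\end{itemize}

The patterns are the nodes of the DeBruijn graph of order $N$. Its edges
are the $(N+1)$-bit strings, each leading from its first $N$ bits to its
last $N$ bits. Every node has two exits and two entrances, a loop
counting as one of each. Any node can be reached from any other by
appending its $N$ bits. The sequence $\mu_0,\mu_1,\dots$ is a walk on
this graph in which {\em two consecutive visits to a node use both of its
exits}.

\section{Properties of cycles}
\label{cycles}
I will prove the following theorem in three steps: {\em from any initial
state, the system enters a cycle of length $2\cdot 2^N$, which visits
every node exactly twice and uses every edge exactly once.} This covers
all cycles, since the system may be started on any of them.

Call a window $(\mu_t,\dots,\mu_{t+L-1})$ of the walk {\em saturated} if
it contains every node at least twice.

(1) {\em Saturated windows exist.} Some node is visited infinitely often.
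Its exits alternate, so the same holds for both of its successors, and
hence for every node.

(2) {\em A saturated window stays saturated when it is shifted forward by
one step.} Consider the steps that start in the window. They leave every
node on two consecutive visits, so they use every edge, so they enter
every node at least twice. Their end points are the shifted window.

(3) {\em A shortest saturated window is a cycle.} Among all saturated
windows of the walk, take one of least length $L$. By (2), all its
forward shifts are shortest saturated windows too. In any of these
windows $(\mu_t,\dots,\mu_{t+L-1})$, the first node $\mu_t$ occurs
exactly twice, since otherwise the first entry could be dropped. The next
shift removes one of these two occurrences and yet is saturated, so it
must add one:
\begin{equation}
\mu_{t+L}=\mu_t .
\label{rotate}
\end{equation}
Shifting therefore just rotates the window. Every node comes first in
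some rotation, so every node occurs exactly twice, and $L=2\cdot 2^N$.

In these $L$ steps each table entry is flipped twice, so the table
returns together with the pattern. Each edge is used exactly once, and
the state determines the next edge, so no state recurs sooner. This
proves the theorem.

For example, with $N=1$, $\mu_0=0$ and a table of zeros, the walk is
$00100110011\dots$. The initial window $001001$ is saturated. Dropping
its first two entries leaves the shortest saturated window $1001$, whose
shifts are $0011$, $0110$, $1100$, and $1001$ again.

The classification of the cycles now follows as in Ref.~\cite{Metzler}.
A DeBruijn sequence of order $N+1$ is a cyclic binary sequence, taken up
to rotation, in which every $(N+1)$-bit string occurs exactly once;
equivalently, it is a Hamiltonian circuit on the graph of order $N+1$.
By the theorem, every cycle generates such a sequence.

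Conversely, {\em every DeBruijn sequence of order $N+1$ comes from
exactly one cycle}. Repeat the sequence periodically. Each pattern $\mu$
occurs twice per period, once followed by 0 and once by 1, so the bits
that follow it alternate. Let $a^\mu_t$ be the bit that follows the first
occurrence of $\mu$ at a time $\geq t$. These tables are periodic, obey
the update rule and generate the sequence. No other tables do so, because
an entry cannot change before it is used.

To turn this bijection into a number I quote, as Ref.~\cite{Metzler}
does, the classical result that there are $2^{2^{n-1}-n}$ binary DeBruijn
sequences of order $n$ \cite{Flye,DeBruijn}; nothing above depends on it.
There are thus $2^{2^N-N-1}$ cycles. Together they contain $2^{2^N}$ of
the $2^N\cdot 2^{2^N}$ states, a fraction $2^{-N}$.

\section{Antipersistence on other graphs}
\label{graphs}
The brevity of the proof does not come from the binary setting. Take a
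finite, strongly connected directed graph, with loops and multiple edges
allowed, in which each node $\mu$ has $d_\mu\geq 1$ exits and equally
many entrances. A walker uses the exits of each node in a fixed cyclic
order. The state consists of its position and a pointer to the next exit
at every node. Then {\em from any initial state, the system enters a
cycle that uses every edge exactly once} \cite{Priezzhev}.

Call a window saturated if it contains each $\mu$ at least $d_\mu$ times.
Step (1) holds because a node that is visited infinitely often uses each
of its exits infinitely often. Step (2) holds because $d_\mu$ consecutive
visits use all exits of $\mu$, and steps that use all edges enter $\mu$
at least $d_\mu$ times. In step (3), the first node $\mu_t$ of a shortest
saturated window occurs in it exactly $d_{\mu_t}$ times, which again
forces Eq.~(\ref{rotate}). The window rotates, so it contains each $\mu$
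exactly $d_\mu$ times. Every pointer therefore makes one full turn, and
every edge is used once.

\section{Results and conclusion}
\label{results}
The cycle structure follows from one observation: leaving every node
twice means entering every node twice. Step (1) is the standard
connectivity argument, found for instance in
Refs.~\cite{Metzler,Holroyd}. Step (2) is a crude form of the smoothing
property in Lemma~3.7 of Ref.~\cite{Chalopin}, by which the sum of the
squared edge counts in a sliding window cannot increase. What I have not
seen elsewhere is the choice of a shortest saturated window, which makes
this crude form sufficient.

This choice replaces the central argument of each of the earlier
elementary proofs. Metzler examines the first node to receive a third
visit, with cases according to the visit numbers of its predecessors.
Priezzhev {\em et al.} prove by contradiction that the first edge to be
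repeated is the first one used, and then need a second argument to show
that the resulting circuit grows until it fills the graph. Lemma~4.9 of
Ref.~\cite{Holroyd} likewise starts from the first pointer to exceed a
full turn, for a state already known to be recurrent.

McConnell's Theorem~3.1 \cite{McConnell} is the closest in form, since it
is also an extremal argument. Beyond a version of step (1), it uses
eventual periodicity, selects a string with the longest recurrence
distance and then the earliest string with the shortest one, and
distinguishes cases for the bits that precede three occurrences of a
pattern.

The present proof makes one minimal choice and has no cases. It needs no
lemma on repeated edges, and no separate treatment of the starting node
or of the transient. Periodicity, the two visits to each node and the
return of the table all come from the same window. Like the theorem of
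Ref.~\cite{Metzler}, it gives no quantitative bound on the transient; for
such bounds, see Refs.~\cite{Bhatt,Yanovski}.

\end{document}
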